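# The Sharp Pareto Regret Frontier of Adversarial Bandits: A Tale of Two Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper takes up the following question: if an algorithm for $K$-armed adversarial bandits may favor some arms over others, which vectors of regret guarantees can it offer over $T$ rounds? Against adaptive adversaries, we determine this set for every $K$ and $T$, up to an additive $O(K\log(2+T/K))$. Its boundary is the outermost sheet of the zero set of the matching polynomial of the complete graph. We first prove a sharp prior-dependent regret bound for posterior sampling. We then give an efficient algorithm that needs no prior, and an adversary that matches both guarantees. In particular, the minimax pseudo-regret is $\frac12\zeta_K\sqrt T$ up to the same error, where $\zeta_K$ is the largest zero of the $K$th Hermite polynomial. This equals $(1+o(1))\sqrt{KT}$ when $K$ and $T/K$ are large. Our results settle the question of Lattimore (2015) on the adversarial frontier.

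## 1 Introduction

The classical theory of bandits treats all arms alike and promises regret $O(\sqrt{KT})$ against each of them. Yet an agent seldom starts out indifferent. One arm may be the incumbent, or may be recommended by logged data. The agent then wants a stronger guarantee against that arm, and needs to know what this costs against the others.

Lattimore (2015) characterized this trade-off up to constant factors for stochastic bandits. For adversarial losses, his upper bound covers one favored arm and exceeds his lower bound by a logarithmic factor. He asked which of the two, if either, is tight. He also asked whether the constants can be determined asymptotically, noting that this was unknown even when no arm is favored.

We show that his lower bound is tight up to constants for every vector of guarantees. Against adaptive adversaries we also find the exact constants. With $B_j$ denoting the guarantee against arm $j$, the frontier is the outermost sheet of

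$$\sum_{M}\left(-\frac T4\right)^{|M|}\prod_{j\text{ not covered by }M}B_j=0,$$

where $M$ ranges over all sets of disjoint pairs of arms. For two arms this is $B_1B_2=T/4$. For three it is $B_1B_2B_3=\frac T4(B_1+B_2+B_3)$.

Our starting point is an idea of Hao, Jain, Tang and Wen (2023), developed for reinforcement learning with demonstrations. They charge the regret of posterior sampling to the probability $\varepsilon$ that the sampled policy differs from the optimal one. This probability is a concave function of the posterior, so it decreases in expectation, and the regret scales as $\sqrt{\varepsilon T}$. We ask for a concave function whose decrease pays for the regret *without losing a constant factor*. For two arms the answer is their quantity, $\sqrt{\varepsilon T/2}$. For more arms it is the support function of the surface above. Thus probability matching leads to the matching polynomial.

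We first analyze the ideal Bayesian agent. We then turn the same geometry into a computationally efficient algorithm, and finally into a lower bound.

**Related Work.** The minimax rate $\sqrt{KT}$ is due to Auer et al. (2002) and Audibert and Bubeck (2009). The classical lower bound has constant $1/20$. The best general upper bound that we know has constant $\sqrt2$. Lattimore and Szepesvári (2019) obtained it by extending the analysis of Russo and Van Roy (2016) to general potentials, and Zimmert and Lattimore (2019) made it algorithmic. We borrow the potential framework and the centering of loss estimates from these works.

With full information, Koolen (2013) found the frontier for two experts. Sharp minimax constants have been derived for two, three and four experts (Cover, 1965; Abbasi-Yadkori et al., 2017; Bayraktar et al., 2020). Under partial feedback, PDE methods give general bounds (Bayraktar et al., 2023) and a sharp solution of a symmetric two-armed stochastic problem (Kobzar and Kohn, 2022).

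Other bandit trade-offs, without sharp constants, appear in Liu et al. (2024) and Müller et al. (2025). Liu and Li (2016) found the order of the prior dependence of Thompson sampling for two models. Our algebraic tools are the real-rootedness of matching polynomials (Heilmann and Lieb, 1972) and the path tree of Godsil (1981).

To our knowledge, three questions remained open in the adversarial model. Which guarantees can be offered simultaneously? What is the minimax constant? And how does the best possible Bayesian regret depend on the prior? The same function answers all three.

## 2 Preliminaries

**Adversarial Bandits.** There are $K\ge2$ arms and a known horizon $T$. In round $t$ the adversary chooses $\ell_t\in[0,1]^K$ while the agent simultaneously chooses $A_t\in[K]$. The agent observes only $\ell_t(A_t)$. Both may randomize. The adversary is *adaptive*: it may use $A_1,\dots,A_{t-1}$.

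**Regret and Achievability.** The regret against arm $j$ is

$$\mathrm{Reg}_j=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(j)\big).$$

The quantity $\max_j\mathrm{Reg}_j$ is the usual pseudo-regret (Bubeck and Cesa-Bianchi, 2012), and $R^*(T,K)$ denotes its minimax value. A vector $B\in\mathbb R^K$ is *achievable* if one algorithm has $\mathrm{Reg}_j\le B_j$ for all $j$ and all adversaries. Throughout,

$$\Delta=K\log(2+T/K).$$

Note that $\Delta=o(\sqrt{KT})$ whenever $T/K\to\infty$.

**Prior Knowledge.** A *Bayesian environment* draws a hidden arm $J\sim q$ and then runs an adversary that depends on $J$. The agent knows this law. Its Bayesian regret is

$$\mathfrak{BR}_T=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(J)\big).$$

This includes every prior on loss sequences, with $J$ the best arm in hindsight.

**The Matching Polynomial.** Fix $v>0$. For $S\subseteq[K]$ and $x\in\mathbb R^K$, let

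$$F_S(x)=\sum_M(-v)^{|M|}\prod_{j\in S\text{ not covered by }M}x_j,$$

where $M$ ranges over sets of disjoint pairs in $S$. Thus $F_\emptyset=1$. Write $F=F_{[K]}$ and $D=\sum_j\partial_j$. The definition gives $\partial_jF_S=F_{S\setminus j}$ for $j\in S$, and

$$F_S=x_aF_{S\setminus a}-v\sum_{j\in S\setminus a}F_{S\setminus\{a,j\}}=x_aF_{S\setminus a}-vDF_{S\setminus a}\qquad(a\in S),\tag{1}$$

$$F_S(x+y)=\sum_{U\subseteq S}F_{S\setminus U}(x)\prod_{j\in U}y_j.\tag{2}$$

Define, for probability vectors $q$,

$$\mathcal B_v=\{x:F_S(x)\ge0\text{ for all }S\subseteq[K]\},\qquad V_v(q)=\inf_{x\in\mathcal B_v}\langle q,x\rangle.$$

The set $\mathcal B_v$ is closed, lies in $[0,\infty)^K$, and is upward closed by (2). The function $V_v$ is concave and nonnegative.

A *frontier point* is a point $B\in\mathcal B_v$ with $F(B)=0$. Its *normal* is $q(B)=\nabla F(B)/DF(B)$. We write $\mathbf 1$ for the all-ones vector and $e_a$ for a standard basis vector.

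## 3 The Posterior Sampling Algorithm

Consider the ideal agent that computes exact posteriors.

> **Algorithm 1: Posterior sampling.** In each round $t$:
>
> (A1) Compute the posterior law $q_t$ of $J$ given the observations so far.
>
> (A2) Draw $A_t\sim q_t$ and observe $\ell_t(A_t)$.

### 3.1 A Sharp Prior-dependent Bound

The first lemma describes the duality between priors and frontier points.

**Lemma 3.1.** *Let $v>0$.*

*(a) If $B\in\mathcal B_v$, then $F_S(B)>0$ for all $S\ne[K]$. In particular, normals are probability vectors with positive entries.*

*(b) Every frontier point satisfies $V_v(q(B))=\langle q(B),B\rangle$. Every probability vector with positive entries is a normal.*

*(c) For $x\in\mathbb R^K$, the maximum $\varphi_v(x)=\max\{m:x-m\mathbf 1\in\mathcal B_v\}$ exists and is the smallest root of $m\mapsto F(x-m\mathbf 1)$. Moreover, $x\in\mathcal B_v$ if and only if $\langle q,x\rangle\ge V_v(q)$ for all $q$.*

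*(d) We have $V_v(q)=\sqrt v\,V_1(q)\le2\sqrt{v(K-1)}$. Deleting arms with $q_j=0$ does not change $V_v(q)$.*

The second lemma is the core of the paper. It attaches to each arm a curvature $\nu_a$, which measures the cost of observing that arm.

**Lemma 3.2.** *Let $B$ be a frontier point of $\mathcal B_v$, and put $q=q(B)$ and $V=V_v(q)$. There are positive numbers $\nu_a,\theta_a$ with the following properties.*

*(i) $\nu_a\le\theta_a\le\min\{B_a/v,\ (q_av)^{-1/2}\}$.*

*(ii) $\sum_aq_a\nu_a=V/(2v)$ and $\sum_aq_a\nu_aB_a\le2K$.*

*(iii) The point $B+\lambda\mathbf 1+\frac{\eta-\lambda}{q_a}e_a$ lies in $\mathcal B_v$ under either of the conditions*

$$\lambda\ge0\ \text{ and }\ \eta\ge\nu_a\lambda^2,\qquad\text{or}\qquad\theta_a|\lambda|<1\ \text{ and }\ \eta\ge\frac{\nu_a\lambda^2}{1-\theta_a|\lambda|}.$$

*(iv) For each $a$ there is $u^a\in\mathbb R^K$ with $\sum_ju^a_j=0$, $u^a_a=2q_a\nu_a$ and $|u^a_j|\le2q_jB_a/v$, such that whenever $2|s|B_a<v$,*

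$$V_v(q+su^a)\ge V+s\langle B,u^a\rangle-\frac{\nu_as^2}{1-2|s|B_a/v}.$$

Both lemmas are proved in the Appendix. Parts (i) and (ii) imply

$$\sum_aq_a\nu_a\theta_a\le2K/v.\tag{3}$$

Each round will consume $1/4$ of the parameter $v$. For $z\ge0$ we have $1+z/2-z^2/8\le\sqrt{1+z}\le1+z/2$. With Lemma 3.1(d), this gives, for $v\ge K$,

$$\frac{V_v(q)}{8v}-\frac1{64v}\le V_{v+1/4}(q)-V_v(q)\le\frac{V_v(q)}{8v}.\tag{4}$$

For an integer $n\ge4K$, we use the schedule

$$v_t=\frac{T-t+n}4\quad(0\le t\le T),\qquad\text{for which}\qquad\sum_{t=1}^T\frac1{v_t}\le5\log(1+T/n).\tag{5}$$

The last bound follows from $1/i\le\frac54\log(1+1/i)$ for $i\ge4$.

**Theorem 3.3.** *In every Bayesian environment with $J\sim q$, posterior sampling satisfies*

$$\mathfrak{BR}_T\le V_{T/4}(q)+13\Delta.$$

*Proof.* Take $n=4K$. Condition on the observations before round $t$, and write $v=v_t$, $q=q_t$, $A=A_t$ and $\ell=\ell_t$. We claim that

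$$\mathbb E[\ell(A)-\ell(J)]+\mathbb EV_v(q_{t+1})\le V_{v+1/4}(q)+2K/v.\tag{6}$$

The claim is trivial if $q$ is a point mass. Otherwise, Lemma 3.1(d) lets us restrict to the support of $q$. Let $B$ be a frontier point with normal $q$. Set

$$c_a=\begin{cases}1/2,&\theta_a\le1,\\1,&\theta_a>1,\end{cases}\qquad\eta_a=\frac{\nu_a}4(1+3\theta_a),$$

$$B'=B+(c_A-\ell(A))\mathbf 1+\frac{\eta_A-c_A+\ell(A)}{q_A}e_A.$$

We check that $B'\in\mathcal B_v$, using Lemma 3.2(iii) with $\lambda=c_A-\ell(A)$. If $\theta_A\le1$, then $|\lambda|\le1/2$ and $(1-\theta_A/2)^{-1}\le1+3\theta_A$. If $\theta_A>1$, then $\lambda\in[0,1]$ and $\eta_A\ge\nu_A$.

The vector $B'$ is a function of the observations, so

$$\mathbb EV_v(q_{t+1})\le\mathbb E\langle q_{t+1},B'\rangle=\mathbb EB'_J.$$

Since $A\sim q$ is independent of $(J,\ell)$,

$$\mathbb EB'_J=V_v(q)+\mathbb E[c_A-\ell(A)]+\mathbb E[\eta_J-c_J+\ell(J)].$$

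The sample $A$ and the truth $J$ have the same law, so the terms in $c$ cancel. By Lemma 3.2(ii) and (3),

$$\mathbb E\eta_J\le\frac{V_v(q)}{8v}+\frac{3K}{2v}.$$

Now (4) gives (6).

Summing (6) over $t$ and using (5) yields

$$\mathfrak{BR}_T\le V_{T/4+K}(q_1)+10K\log(1+T/K).$$

Finally, $V_{T/4+K}\le V_{T/4}+V_K\le V_{T/4}+2K$, and $2K\le3\Delta$. ∎

**Remark 3.4.** (a) For $K=2$ and $q=(p,1-p)$, we have $V_{T/4}(q)=\sqrt{Tp(1-p)}=\sqrt{\varepsilon T/2}$, where $\varepsilon=\Pr(A_1\ne J)$. (b) An offline dataset $\mathcal D$ replaces the leading term by $\mathbb EV_{T/4}(q(\cdot\mid\mathcal D))$, which is no larger by concavity.

## 4 Dispensing with the Prior

### 4.1 The Frontier-Following Algorithm

Algorithm 1 needs a model of the adversary and exact inference. We avoid both by tracking a frontier point and using its normal in place of the posterior.

> **Algorithm 2: Frontier following.**
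>
> *Input:* $B\in\mathcal B_{T/4}$ and an integer $n\ge64K$. Set $x_0=\sqrt{1+n/T}\,B$ and use the schedule (5). In each round $t$:
>
> (B1) Let $q_t$ be the normal of $\mathcal B_{v_t}$ at $x_{t-1}-\varphi_{v_t}(x_{t-1})\mathbf 1$.
>
> (B2) Draw $A_t\sim p_t=(1-K\gamma_t)q_t+\gamma_t\mathbf 1$, where $\gamma_t=8/v_t$.
>
> (B3) Set $x_t=x_{t-1}+\dfrac{\ell_t(A_t)-1/2}{p_t(A_t)}\,e_{A_t}$.

Each $F_S$ is an explicit linear combination of elementary symmetric polynomials. A round therefore takes $\mathrm{poly}(K)$ arithmetic operations and one root computation for a real-rooted polynomial of degree $K$.

**Theorem 4.1.** *Against every adaptive adversary, Algorithm 2 satisfies*

$$\mathrm{Reg}_j\le\sqrt{1+n/T}\,B_j+90K\log(1+T/n)\qquad\text{for all }j.$$

*With $n=64K$, it satisfies $\mathrm{Reg}_j\le B_j+140\Delta$.*

*Proof.* Fix a round and condition on the past and on $\ell_t$. Drop the index $t$ from $v,q,p,\gamma$. Put $y_a=\ell_t(a)-1/2$ and $V=V_v(q)$. We have $v\ge16K$ and $K\gamma\le1/2$.

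*Changing $v$.* By Lemma 3.1(b), $\varphi_v(x_{t-1})=\langle q,x_{t-1}\rangle-V$. By definition, $\varphi_{v+1/4}(x_{t-1})\le\langle q,x_{t-1}\rangle-V_{v+1/4}(q)$. Hence (4) gives

$$\varphi_v(x_{t-1})\ge\varphi_{v+1/4}(x_{t-1})+\frac V{8v}-\frac1{64v}.\tag{7}$$

*Changing $x$.* Apply Lemma 3.2 at the frontier point in (B1). Define

$$z_a=q_ay_a/p_a,\qquad\kappa_a=\theta_a|z_a|,\qquad\eta_a=\nu_az_a^2(1+8\kappa_a).$$

Since $p_a\ge q_a/2+\gamma\ge\sqrt{2q_a\gamma}$, we have

$$|z_a|\le1,\qquad\kappa_a\le\frac1{2\sqrt{2\gamma v}}=\frac18.$$

Thus $\eta_a\le2\kappa_a|z_a|$, and $\lambda=\eta_a-z_a$ satisfies $|\lambda|\le(1+2\kappa_a)|z_a|$. It follows that

$$\frac{\nu_a\lambda^2}{1-\theta_a|\lambda|}\le\nu_az_a^2\,\frac{(1+2\kappa_a)^2}{1-5\kappa_a/4}\le\eta_a.$$

Also $(\eta_a-\lambda)/q_a=y_a/p_a$. By Lemma 3.2(iii), on the event $A_t=a$,

$$\varphi_v(x_t)\ge\varphi_v(x_{t-1})+z_a-\eta_a.\tag{8}$$

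*Averaging over $A_t$.* First,

$$\sum_ap_az_a=\sum_aq_ay_a\ge\sum_ap_ay_a-K\gamma.$$

Next, $q_a/p_a\le1+2K\gamma\le2$, and $V/(8v)\le1/16$ by Lemma 3.1(d). Lemma 3.2(ii) and (3) therefore give

$$\sum_ap_a\eta_a\le\sum_a\frac{q_a\nu_a}4\cdot\frac{q_a}{p_a}(1+8\theta_a)\le(1+2K\gamma)\frac V{8v}+\frac{8K}v\le\frac V{8v}+\frac{9K}v.$$

Combining these bounds with (7) and (8), the terms $V/(8v)$ cancel:

$$\mathbb E\varphi_{v_t}(x_t)\ge\varphi_{v_{t-1}}(x_{t-1})+\mathbb E[\ell_t(A_t)-1/2]-18K/v_t.\tag{9}$$

*Summing.* We have $\varphi_{v_0}(x_0)\ge0$ because $x_0\in\mathcal B_{v_0}$. We have $\varphi_{v_T}(x_T)\le x_T(j)$ because $\mathcal B_{v_T}\subseteq[0,\infty)^K$. The update (B3) is unbiased, so

$$\mathbb Ex_T(j)=x_0(j)+\mathbb E\sum_t(\ell_t(j)-1/2).$$

Summing (9) and using (5) proves the first claim.

For the second claim we may assume $B_j\le T$, since regret never exceeds $T$. Then $\sqrt{1+64K/T}\,B_j\le B_j+32K$, and $32K\le50\Delta$. ∎

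### 4.2 Bridging the Stochastic and Adversarial Frontiers

Lattimore (2015) showed that the stochastic frontier is described, up to constant factors and an additive $O(K)$, by

$$\mathcal L=\Big\{B\in(0,T]^K:\ B_i\ge\min\Big\{T,\ \sum_{j\ne i}T/B_j\Big\}\text{ for all }i\Big\}.$$

The same guarantees are available for adversarial losses.

**Corollary 4.2.** *If $B\in\mathcal L$, then $128B$ is achievable.*

*Proof.* Relabel so that $B_1$ is smallest. The case $B_1=T$ is trivial. Otherwise,

$$B_1\ge\sum_{j\ne1}T/B_j\ge K-1\ge K/2.$$

For $i\ne1$ we have $B_1B_i\ge T$, so $B_i-T/B_1\ge B_1-T/B_i$. Thus $B_i\ge\sum_{j\ne i}T/B_j$ for every $i$.

Take $v=T/4$. We show by induction on $|S|$ that $F_S(B)\ge\frac12B_iF_{S\setminus i}(B)>0$ for all $i\in S$. Indeed, (1) and the inductive hypothesis give

$$\frac{F_S(B)}{F_{S\setminus i}(B)}\ge B_i-\sum_{j\in S\setminus i}\frac{2v}{B_j}\ge\frac{B_i}2.$$

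Hence $B\in\mathcal B_{T/4}$. If $T<64K$, every algorithm has regret at most $T\le128B_j$. Otherwise, Theorem 4.1 with $n=T$ gives $\mathrm{Reg}_j\le\sqrt2B_j+90K\log2\le128B_j$. ∎

## 5 Optimality

**The Lower Bound.** We construct an environment in which the expected loss of each arm offsets the information gained by pulling it.

**Theorem 5.1.** *For every $q$ there is a Bayesian environment with $J\sim q$ and losses in $\{0,1\}$ in which every algorithm has*

$$\mathfrak{BR}_T\ge V_{T/4}(q)-13\Delta.$$

*Proof.* Use (5) with $n=4K$. Arms outside the support of the prior receive independent Bernoulli$(1/2)$ losses and are called inactive. If the support is a single arm, give it such losses too, and the claim is trivial. Otherwise, we apply Lemmas 3.1 and 3.2 on the support.

*Construction.* In round $t$, write $v=v_t$, and let $q=q_t$ be the posterior of $J$ given the past actions and observed losses. The adversary can compute it without knowing the algorithm. Let $B$ be a frontier point of $\mathcal B_v$ with normal $q$. Put $V=V_v(q)$ and $\epsilon_a=B_a/v$.

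Call an arm $a$ in the support *active* if $\epsilon_a\le1/4$. Inactive arms receive independent Bernoulli$(1/2)$ losses. For an active arm, set

$$m_a=\frac12+\frac{\nu_a}4(1+4\epsilon_a),\qquad\Pr(\ell_t(a)=1\mid J=j,\text{ past})=m_a-\frac{u^a_j}{4q_j}.$$

By Lemma 3.2(i), $0\le m_a-1/2\le\epsilon_a/2$. By part (iv), $|u^a_j|/(4q_j)\le1/8$. The probabilities thus lie in $[3/8,3/4]$, and the support of the posterior never changes.

*The agent's loss.* Suppose the agent pulls an active arm $a$. Its expected loss is $m_a$. By Bayes' rule, $q_{t+1}=q+su^a$, where

$$s=-\frac1{4m_a}\ \text{ after loss }1,\qquad s=\frac1{4(1-m_a)}\ \text{ after loss }0.$$

Hence $\mathbb Es=0$, $|s|\le2/3$, and

$$\mathbb Es^2=\frac1{16m_a(1-m_a)}\le\frac1{4(1-\epsilon_a^2)}.$$

Lemma 3.2(iv) gives

$$\mathbb EV_v(q_{t+1})\ge V-\frac{\nu_a}{4(1-\epsilon_a^2)(1-4\epsilon_a/3)}\ge V-\frac{\nu_a}{4(1-2\epsilon_a)}\ge V-\frac{\nu_a}4(1+4\epsilon_a).$$

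Consequently,

$$\mathbb E\ell_t(a)+\mathbb EV_v(q_{t+1})\ge\tfrac12+V.\tag{10}$$

For an inactive arm, (10) holds with equality. So it holds whichever arm is pulled.

*The comparator's loss.* Since $u^a_a=2q_a\nu_a$,

$$\mathbb E\ell_t(J)=\frac12-\sum_{a\text{ active}}\frac{q_a\nu_a}4(1-4\epsilon_a)\le\frac12-\sum_a\frac{q_a\nu_a}4(1-4\epsilon_a)\le\frac12-\frac V{8v}+\frac{2K}v.$$

The first inequality holds because $1-4\epsilon_a<0$ for inactive arms in the support. The second is Lemma 3.2(ii).

*Summing.* With (4) and (10), we obtain

$$\mathbb E[\ell_t(A_t)-\ell_t(J)]+\mathbb EV_{v_t}(q_{t+1})\ge V_{v_{t-1}}(q_t)-2K/v_t.$$

Sum over $t$, and use (5), $V_{v_0}\ge V_{T/4}$ and $V_{v_T}=V_K\le2K$. ∎

**The Frontier.** We can now state the main result. Let $\mathrm{He}_K$ be the probabilists' Hermite polynomial and $\zeta_K$ its largest zero.

**Theorem 5.2.** *For all $K\ge2$ and $T\ge1$:*

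*(a) If $B\in\mathcal B_{T/4}$, then $B+140\Delta\mathbf 1$ is achievable.*

*(b) If $B$ is achievable, then $B+13\Delta\mathbf 1\in\mathcal B_{T/4}$.*

*(c) The minimax pseudo-regret satisfies*

$$\tfrac12\zeta_K\sqrt T-13\Delta\le R^*(T,K)\le\tfrac12\zeta_K\sqrt T+140\Delta.$$

*Proof.* Part (a) is Theorem 4.1.

For (b), conditioning on $J$ shows that an algorithm achieving $B$ has $\mathfrak{BR}_T\le\langle q,B\rangle$ in every Bayesian environment with $J\sim q$. Theorem 5.1 then gives $\langle q,B+13\Delta\mathbf 1\rangle\ge V_{T/4}(q)$ for all $q$. Apply Lemma 3.1(c).

For (c), counting matchings gives

$$F(b\mathbf 1)=\sum_m\frac{K!\,(-v)^m\,b^{K-2m}}{2^m\,m!\,(K-2m)!}=v^{K/2}\,\mathrm{He}_K(b/\sqrt v).$$

By Lemma 3.1(c), $b\mathbf 1\in\mathcal B_v$ if and only if $b\ge\zeta_K\sqrt v$. Apply (a) and (b). ∎

**Remark 5.3.** (a) For $K=2,3,4$, the limits of $R^*(T,K)/\sqrt T$ are

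$$\tfrac12,\qquad\tfrac12\sqrt3,\qquad\tfrac12\sqrt{3+\sqrt6}.$$

Since $\zeta_K/(2\sqrt K)\to1$ (Szegő, 1975), we have $R^*(T,K)=(1+o(1))\sqrt{KT}$ whenever $K\to\infty$ and $T/K\to\infty$.

(b) Suppose one arm is favored and the others share a guarantee $b>\zeta_{K-1}\sqrt v$, where $v=T/4$. The curve constructed in Appendix C gives the favored arm's frontier value as

$$(K-1)\sqrt v\;\frac{\mathrm{He}_{K-2}(b/\sqrt v)}{\mathrm{He}_{K-1}(b/\sqrt v)}.$$

For $b\gg\sqrt{KT}$, this is asymptotic to $(K-1)T/(4b)$.

## 6 Conclusions

We asked which regret guarantees an adversarial bandit algorithm can offer simultaneously. The matching polynomial gives the answer up to $O(K\log(2+T/K))$. Its support function is the best possible prior-dependent Bayesian bound, and posterior sampling attains it.

Our upper bounds also hold for oblivious adversaries, so Corollary 4.2 settles the order of the frontier there too. The sharp lower bound uses adaptivity. We do not determine the exact constants for oblivious or stochastic losses, nor whether the logarithm in the additive error is necessary.

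## References

- Abbasi-Yadkori, Y., Bartlett, P., and Gabillon, V. (2017). Near minimax optimal players for the finite-time 3-expert prediction problem. *NeurIPS*.
- Audibert, J.-Y., and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bayraktar, E., Ekren, I., and Zhang, X. (2020). Finite-time 4-expert prediction problem. *Comm. Partial Differential Equations*.
- Bayraktar, E., Ekren, I., and Zhang, X. (2023). A PDE approach for regret bounds under partial monitoring. *JMLR*.
- Bubeck, S., and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*
- Cover, T. (1965). Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*.
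- Godsil, C. (1981). Matchings and walks in graphs. *J. Graph Theory*.
- Hao, B., Jain, R., Tang, D., and Wen, Z. (2023). Bridging imitation and online reinforcement learning: An optimistic tale. arXiv:2303.11369.
- Heilmann, O., and Lieb, E. (1972). Theory of monomer-dimer systems. *Comm. Math. Phys.*
- Kobzar, V., and Kohn, R. (2022). A PDE-based analysis of the symmetric two-armed Bernoulli bandit. Preprint.
- Koolen, W. (2013). The Pareto regret frontier. *NeurIPS*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*. arXiv:1511.00048.
- Lattimore, T., and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- Liu, C.-Y., and Li, L. (2016). On the prior sensitivity of Thompson sampling. *ALT*. arXiv:1506.03378.
- Liu, Z., Attias, I., and Roy, D. (2024). Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950.
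- Müller, A., Schneider, J., Skoulakis, S., Viano, L., and Cevher, V. (2025). Best of both worlds: Regret minimization versus minimax play. arXiv:2502.11673.
- Russo, D., and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Zimmert, J., and Lattimore, T. (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

## Appendix A: Auxiliary Lemmas

Both facts in this section are classical. We prove them in the form that we need.

**Lemma A.1.** *For every real $x$ and every $S$, the polynomial $\lambda\mapsto F_S(x+\lambda\mathbf 1)$ has only real roots.*

*Proof.* Counting matchings gives

$$F_S(x+\lambda\mathbf 1)=e^{-\frac v2\partial_\lambda^2}\prod_{j\in S}(x_j+\lambda).$$

The operator is the limit of $(1-c\partial_\lambda)^m(1+c\partial_\lambda)^m$ as $m\to\infty$, with $c=\sqrt{v/(2m)}$. Each factor preserves real-rootedness of a polynomial $p$, by Rolle's theorem applied to $e^{\pm\lambda/c}p(\lambda)$. Limits of monic real-rooted polynomials of fixed degree are real-rooted. ∎

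Fix an arm $a$. The *path tree* has as vertices the sequences $\sigma$ of distinct arms that begin with $a$. Each sequence is joined to its extensions by one arm. The *label* $\bar\sigma$ is the last arm of $\sigma$. The root $o=(a)$ is the only vertex with label $a$.

Let $G$ be the adjacency matrix of this tree, and set

$$M(x)=\operatorname{diag}(x_{\bar\sigma})-\sqrt v\,G,\qquad\psi_\sigma(x)=v^{(|\sigma|-1)/2}F_{[K]\setminus\sigma}(x).$$

The vector $\psi(x)$ does not depend on $x_a$.

**Lemma A.2.** *We have $M(x)\psi(x)=F(x)e_o$. If $\psi=\psi(x)$ has positive entries, then for every vector $y$ on the tree,*

$$y^\top M(x)y=\sqrt v\sum_{\text{edges }\sigma\tau}\psi_\sigma\psi_\tau\left(\frac{y_\sigma}{\psi_\sigma}-\frac{y_\tau}{\psi_\tau}\right)^2+\frac{F(x)}{\psi_o}y_o^2.\tag{11}$$

*Proof.* Apply (1) to the set $([K]\setminus\sigma)\cup\{\bar\sigma\}$ at the element $\bar\sigma$, and multiply by $v^{(|\sigma|-1)/2}$. This is row $\sigma$ of the first identity. For (11), expand the squares and substitute that identity. ∎

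## Appendix B: Proof of Lemma 3.1

**(a)** Suppose $S$ is a minimal proper subset with $F_S(B)=0$. It is nonempty. For $a\notin S$, (1) gives $F_{S\cup a}(B)=-v\sum_{j\in S}F_{S\setminus j}(B)<0$, a contradiction.

It follows that a point of $\mathcal B_v$ with $F>0$ is interior. Near a frontier point, $\mathcal B_v$ coincides with $\{F\ge0\}$, and $\nabla F\ne0$.

**(b)** For a unit vector $y$ on the path tree, define the probability vector

$$w_j(y)=\sum_{\sigma:\,\bar\sigma=j}y_\sigma^2.$$

Then $y^\top M(x)y=\langle w(y),x\rangle-\sqrt v\,y^\top Gy$. By (a) and (11), this is nonnegative for every $x\in\mathcal B_v$. Therefore

$$V_v(w(y))\ge\sqrt v\,y^\top Gy.\tag{12}$$

Let $B$ be a frontier point and put $\xi=\psi(B)/\|\psi(B)\|_2$. Since $M(B)\xi=0$, we have $\langle w(\xi),B\rangle=\sqrt v\,\xi^\top G\xi$. By (12), $B$ minimizes $\langle w(\xi),\cdot\rangle$ over $\mathcal B_v$. The Lagrange condition makes $w(\xi)$ proportional to $\nabla F(B)$. Hence

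$$w(\xi)=q(B),\qquad V_v(q(B))=\langle q(B),B\rangle=\sqrt v\,\xi^\top G\xi.\tag{13}$$

Conversely, if $q$ has positive entries, then $\langle q,\cdot\rangle$ attains its minimum on the closed set $\mathcal B_v\subseteq[0,\infty)^K$. A minimizer is not interior, so it is a frontier point. Its normal is $q$, again by the Lagrange condition.

**(c)** The set of $m$ with $x-m\mathbf 1\in\mathcal B_v$ is closed and bounded above, and it contains all sufficiently negative $m$. At its maximum, $B=x-m\mathbf 1$ is not interior, so $F(B)=0$. By (2), $F(B+\lambda\mathbf 1)>0$ for $\lambda>0$. The maximum is therefore the smallest root.

By (b), $\varphi_v(x)=\langle q(B),x\rangle-V_v(q(B))$. If $\langle q,x\rangle\ge V_v(q)$ for all $q$, then $\varphi_v(x)\ge0$, so $x\in\mathcal B_v$. The converse follows from the definition of $V_v$.

**(d)** Homogeneity gives $\mathcal B_v=\sqrt v\,\mathcal B_1$, and hence $V_v=\sqrt v\,V_1$.

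Let $S$ be the support of $q$. Restricting a point of $\mathcal B_v$ to $S$ gives a point of the corresponding set for the arms in $S$. Conversely, take such a point and add $\delta>0$ to each coordinate. By (2), all $F_U$ with $U\subseteq S$ become positive. By (1), we can append the other coordinates one at a time, each large enough to keep all the polynomials positive. Letting $\delta\to0$ proves the deletion property.

For the upper bound, a point mass has $V_v=0$, and otherwise we may assume that $q$ has positive entries. Each vertex of the tree has at most $K-1$ children. By (13) and Cauchy–Schwarz,

$$V_v(q)\le2\sqrt v\Big(\sum_{\text{edges}}\xi_{\text{parent}}^2\Big)^{1/2}\Big(\sum_{\text{edges}}\xi_{\text{child}}^2\Big)^{1/2}\le2\sqrt{v(K-1)}.\qquad∎$$

## Appendix C: Proof of Lemma 3.2

Put $f(\lambda)=F(B+\lambda\mathbf 1)$ and $g_a(\lambda)=F_{[K]\setminus a}(B+\lambda\mathbf 1)$. Then

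$$f(0)=0,\qquad f'=\sum_ag_a,\qquad f=(B_a+\lambda)g_a-vg_a',\qquad q_a=\frac{g_a(0)}{f'(0)}.\tag{14}$$

By (2) and Lemma 3.1(a), $g_a$ has positive coefficients. Lemma A.1 then gives $g_a(\lambda)=\prod_{k=1}^{K-1}(\lambda+\rho_{ak})$ with all $\rho_{ak}>0$. Define

$$R_a(\lambda)=\frac{f(\lambda)}{g_a(\lambda)}=B_a+\lambda-\sum_k\frac v{\lambda+\rho_{ak}},$$

$$\theta_a=\max_k\rho_{ak}^{-1},\qquad\nu_a=q_av\sum_k\rho_{ak}^{-3}=-\tfrac12q_aR_a''(0).$$

**(i)** We have $R_a(0)=0$ and $R_a'(0)=1/q_a$. Thus

$$B_a=v\sum_k\rho_{ak}^{-1},\qquad q_av\sum_k\rho_{ak}^{-2}=1-q_a\le1.$$

The first relation gives $\theta_a\le B_a/v$. The second gives $\theta_a\le(q_av)^{-1/2}$ and $\nu_a\le\theta_a$.

**(ii)** In this part, all polynomials and their derivatives are evaluated at $0$. Differentiating $f/g_a$ twice gives

$$q_a\nu_a=\frac{2f'g_a'-f''g_a}{2(f')^2}.\tag{15}$$

Sum the third identity in (14), and its derivative, over $a$:

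$$\sum_aB_ag_a=vf'',\qquad\sum_aB_ag_a'=(K-1)f'+vf'''.$$

The first of these says that $V=vf''/f'$. Summing (15) now gives

$$\sum_aq_a\nu_a=\frac{f''}{2f'}=\frac V{2v}.$$

Weighting (15) by $B_a$ gives

$$\sum_aq_a\nu_aB_a=K-1+\frac{vf'''}{f'}-\frac v2\left(\frac{f''}{f'}\right)^2.$$

Write $f(\lambda)=\lambda h(\lambda)$. The polynomial $h$ is real-rooted and $h(0)>0$, so $hh''\le(h')^2$. Hence

$$\frac{f'''}{f'}=\frac{3h''}h\le3\left(\frac{h'}h\right)^2=\frac34\left(\frac{f''}{f'}\right)^2.$$

By Lemma 3.1(d), the weighted sum is at most $K-1+V^2/(4v)\le2(K-1)$.

**(iii)** For $\lambda>-1/\theta_a$, consider the curve

$$P(\lambda)=B+\lambda\mathbf 1-R_a(\lambda)e_a.$$

Since $F$ is affine in coordinate $a$, we have $F(P(\lambda))=0$. The set of $\lambda$ with $P(\lambda)\in\mathcal B_v$ contains $0$ and is relatively closed. It is also open, by Lemma 3.1(a). So the whole curve consists of frontier points.

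By upward closure, the point in (iii) lies in $\mathcal B_v$ whenever $(\eta-\lambda)/q_a\ge-R_a(\lambda)$. This condition reads

$$\eta\ge\lambda-q_aR_a(\lambda)=\lambda^2q_av\sum_k\frac1{\rho_{ak}^2(\rho_{ak}+\lambda)}.$$

The right side is at most $\nu_a\lambda^2$ when $\lambda\ge0$. It is at most $\nu_a\lambda^2/(1-\theta_a|\lambda|)$ when $\theta_a|\lambda|<1$.

**(iv)** Use the path tree rooted at $a$, and let

$$\xi(\lambda)=\psi(P(\lambda))/\|\psi(P(\lambda))\|_2.$$

Write $\xi$ and $\xi'$ for its value and derivative at $0$. Set

$$d_\sigma=2\xi'_\sigma/\xi_\sigma,\qquad u^a_j=\sum_{\sigma:\,\bar\sigma=j}\xi_\sigma^2d_\sigma.$$

By (13), $u^a$ is the derivative of $q(P(\lambda))$ at $0$, so its entries sum to zero. Differentiating $F(P(\lambda))=0$ gives $q_a(P(\lambda))=1/R_a'(\lambda)$. Therefore

$$u^a_a=-q_a^2R_a''(0)=2q_a\nu_a.$$

Next we bound $d_\sigma$. Let $S=[K]\setminus\sigma$, which omits $a$. The logarithmic derivative of $\psi_\sigma(P(\lambda))$ at $0$ is $L_\sigma=DF_S(B)/F_S(B)\ge0$. By (1),

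$$0\le F_{S\cup a}(B)=B_aF_S(B)-vDF_S(B),$$

so $L_\sigma\le B_a/v$. Since $d_\sigma=2(L_\sigma-\sum_\tau\xi_\tau^2L_\tau)$, we obtain $|d_\sigma|\le2B_a/v$. Hence $|u^a_j|\le2q_jB_a/v$.

Now differentiate $M(P(\lambda))\xi(\lambda)=0$ at $0$. As $P'(0)=\mathbf 1-e_a/q_a$,

$$M(B)\xi'=-\xi+\frac{\xi_o}{q_a}e_o.$$

Take the inner product with $\xi'$, and use $\langle\xi,\xi'\rangle=0$ and (11). This gives

$$\frac{\sqrt v}4\sum_{\text{edges }\sigma\tau}\xi_\sigma\xi_\tau(d_\sigma-d_\tau)^2=\frac{\xi_o\xi_o'}{q_a}=\frac{u^a_a}{2q_a}=\nu_a.\tag{16}$$

Finally, put $y_\sigma=\xi_\sigma\sqrt{1+sd_\sigma}$. This is a unit vector with $w(y)=q+su^a$. By (12),

$$V_v(q+su^a)\ge\langle q+su^a,B\rangle-y^\top M(B)y.$$

On each edge,

$$\left(\sqrt{1+sd_\sigma}-\sqrt{1+sd_\tau}\right)^2\le\frac{s^2(d_\sigma-d_\tau)^2}{4(1-2|s|B_a/v)}.$$

By (11) and (16), $y^\top M(B)y\le\nu_as^2/(1-2|s|B_a/v)$. Since $\langle q,B\rangle=V$, this proves (iv). ∎
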